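# Black-Box Target Samplers in the Learning Hierarchy: One Chain and Four Oracle Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanashima (2020) proved that auxiliary-input one-way functions (AIOWFs) exist iff polynomial-size circuits are hard to PAC learn when the learner is given a circuit that samples the target. That paper arranged sixteen hardness assumptions in a $4\times4$ grid, the upper part of its Learning Hierarchy, and asked which implications among them can be reversed. We determine how much of the characterization survives when the learner can only query the sampler.

First, we show unconditionally that the grid is linearly ordered. The missing link is that a learner for circuits under the uniform distribution yields a distribution-free learner with a black-box sampler.

Second, we construct an oracle relative to which AIOWFs do not exist, yet learning with a black-box sampler takes time $2^{\Omega(n)}$. The bound holds under the uniform distribution, even with membership queries and advice. Three further oracles separate the black-box models with known, unknown samplable, and arbitrary example distributions from one another and from uniform-distribution learning.

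Together with known results, this shows that the twelve assumptions involving a target sampler form exactly five classes under relativizing implications.

**Keywords:** PAC learning, auxiliary-input one-way functions, learning hierarchy, relativization.

## 1. Introduction

Does hardness of learning yield any cryptography? AIOWFs make polynomial-size circuits hard to learn (Applebaum et al., 2008), but the converse fails relative to an oracle (Xiao, 2009). Nanashima (2020, Theorem 5) obtained an equivalence by changing the model. The target is drawn by a *target sampling circuit* (TSC), and the learner receives the description of that circuit.

The closer this model can be brought to ordinary PAC learning, the stronger the equivalence becomes. The next weaker assumption in Nanashima's Learning Hierarchy lets the learner query the TSC without reading it. Such a learner can obtain and inspect any polynomial number of targets from the correct prior. Only the code that produced them is hidden. The hierarchy also varies the learner's knowledge of the example distribution, as a separate axis, and leaves all converse implications open.

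In this paper, we decide, up to relativization, every implication in this grid that involves a target sampler. The two axes turn out to merge into a single chain. The description of the TSC cannot be replaced by black-box access in any relativizing proof. Moreover, hiding it makes the example distribution matter: one level of the hierarchy splits into three, which oracles separate.

## 2. Our Results

We measure a circuit by the length of its description, and let $N=N(n)\ge n$ be a polynomial size bound. A learner receives labeled examples $(x,f(x))$ and a challenge $x^*$, all drawn independently from a distribution $D$ on $\{0,1\}^n$. It *succeeds* if it runs in randomized polynomial time and, for all large $n$, outputs $f(x^*)$ with probability at least $1/2+1/\mathsf{poly}(n)$. Membership queries, when allowed, precede the challenge.

A TSC $C$ maps a seed $s$ to the description of an $n$-input circuit $f_s$. The target is $f_s$ for a hidden uniform seed, independent of the examples. The success probability includes the choice of $s$.

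**Definition 1 (Nanashima 2020, Appendix D)** *The task $\mathsf Ti\mathsf Ej$ combines the following conditions. All circuits have size at most $N$.*

| Index | Target ($\mathsf T$) | Example distribution ($\mathsf E$) |
|---|---|---|
| 0 | arbitrary | arbitrary |
| 1 | from a TSC that the learner can query | from an unknown circuit |
| 2 | from a TSC whose description is given | from a circuit whose description is given |
| 3 | from a fixed polynomial-time sampler | from a fixed polynomial-time sampler |

*The assumption $H_{ij}$ states that no learner succeeds at $\mathsf Ti\mathsf Ej$, for some polynomial $N$ and some choice of the fixed samplers, if any.*

Thus $H_{00}$ is the hardness of PAC learning, and $H_{ij}\Rightarrow H_{i'j'}$ whenever $i'\le i$ and $j'\le j$. By padding, it makes no difference that the original paper fixes particular size bounds. We read "samplable" in $\mathsf E1$ as samplable by circuits, in agreement with $\mathsf E2$.

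### 2.1. The Grid Is a Chain

*Evaluation access* to a TSC is an oracle for $(s,x)\mapsto f_s(x)$. It can be simulated with the black-box access of $\mathsf T1$, which reveals the description of $f_s$.

**Theorem 2 (Evaluation access)** *The following are equivalent for polynomial-size circuits.*

1. *They are learnable under the uniform distribution with membership queries.*
2. *They are learnable under every distribution with evaluation access to a TSC.*
3. *They are learnable under the uniform distribution with evaluation access to a TSC.*

In particular $H_{10}\Rightarrow H_{03}$, although these two assumptions are incomparable in the grid order. Combining this with known arguments orders the whole grid.

**Theorem 3 (Chain)** *Each of $H_{20},H_{21},H_{22},H_{23},H_{30},H_{31},H_{32}$ is equivalent to the existence of AIOWFs, and*

$$H_{33}\Rightarrow \mathrm{AIOWF}\Rightarrow (H_{13}\Leftrightarrow H_{12})\Rightarrow H_{11}\Rightarrow H_{10}\Rightarrow (H_{03}\Leftrightarrow H_{02})\Rightarrow H_{01}\Rightarrow H_{00}.$$

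*These statements hold relative to every oracle.*

### 2.2. Four Consecutive Links Are Strict Relative to Oracles

Relative to an oracle, the learner, the targets and all samplers may query it. We call a task

- *exponentially hard* if, for some polynomial $N$ and all large even $n$, every learner with time and advice $2^{n/10}$ has success probability at most $1/2+2^{-n/10}$ on some instance, even with membership queries;
- *easy* if one uniform algorithm, without membership queries, predicts with error at most $\epsilon$ in time $\mathsf{poly}(N/\epsilon)$, for all $N$ and $\epsilon$.

Our main result is the following.

**Theorem 4 (Separations)** *There are oracles $\mathcal O_0,\dots,\mathcal O_3$ with the following properties.*

| Oracle | Exponentially hard | Easy | Consequence |
|---|---|---|---|
| $\mathcal O_0$ | $\mathsf T0$, uniform examples | $\mathsf T1\mathsf E0$ | $H_{03}\not\Rightarrow H_{10}$ |
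| $\mathcal O_1$ | $\mathsf T1\mathsf E0$ | $\mathsf T1\mathsf E1$ | $H_{10}\not\Rightarrow H_{11}$ |
| $\mathcal O_2$ | $\mathsf T1\mathsf E1$ | $\mathsf T1\mathsf E2$ | $H_{11}\not\Rightarrow H_{12}$ |
| $\mathcal O_3$ | $\mathsf T1$, uniform examples | $\mathsf T2\mathsf E0$ | $H_{13}\not\Rightarrow\mathrm{AIOWF}$ |

The first link of the chain is already known to be strict relative to an oracle (Fact 3 in Appendix A). We therefore obtain a classification.

**Corollary 5** *Suppose that $i\ge1$ or $i'\ge1$. Then $H_{ij}\Rightarrow H_{i'j'}$ holds relative to every oracle iff it follows from Theorem 3. In particular, the twelve assumptions with $i\ge 1$ form exactly five classes under relativizing implications.*

### 2.3. Related Work

**Oracle separations.** The closest result is that of Xiao (2009), whose oracle separates $H_{03}$ from AIOWFs. Theorem 4 divides this gap into four gaps. We borrow Xiao's idea of giving a polynomial-space machine access only to the random functions specified in the query, and $\mathcal O_0$ is a variant of that oracle. The new ingredients are keys that issue other keys, data that needs two keys, and a learner that works without recovering all of the target's keys.

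Hirahara and Nanashima (2021, 2022) study the last and the first link of the chain, respectively. Blanc et al. (2025) separate samplable from distribution-free learning for a particular concept class. Our separations require learners for *all* polynomial-size circuits. To our knowledge, the row $\mathsf T1$ has not been analyzed since it was defined. Goldberg et al. (2026) survey the surrounding area.

**Implications.** The connection between AIOWFs and distribution-free learning with a fixed prior appears in Nanashima (2021). The equivalences $H_{i2}\Leftrightarrow H_{i3}$ for $i\le1$ use the method of Binnendyk et al. (2022). We include these arguments for completeness.

Theorem 2 feeds the label generator of Blum et al. (1994) and Nanashima (2020) into the construction of Goldreich et al. (1986), in the manner of Razborov and Rudich (1997). Its converse follows Carmosino et al. (2016).

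## 3. Discussion and Future Direction

A learner may know its prior through the code of the sampler, the code of sampled targets, or the values of sampled targets. Hardness in the first model is equivalent to AIOWFs. Hardness in the third is equivalent to hardness of uniform-distribution learning with membership queries. In both, arbitrary example distributions are no harder than the uniform one. Theorem 4 shows that no relativizing proof gives this property in the middle model, or identifies that model with either neighbor.

All sixteen assumptions hold if one-way functions exist, so unrelativized separations should not be expected. We make no claim about the strictness of the last two links of Theorem 3, which involve no target sampler, or about the levels below PAC learning.

Membership queries do not help when the TSC is given (Nanashima, 2020, Corollary 6). We leave open whether they can help in $\mathsf T1\mathsf E0$ or $\mathsf T1\mathsf E1$.

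## 4. Proof Techniques and Sketches

Complete proofs of Theorems 2 and 3 are in Appendix A. Theorem 4 is proved in Appendix B.

### 4.1. The Chain: Proof Sketch of Theorems 2 and 3

Fix $2N$ examples. Their labels form a length-doubling function of the TSC's seed. Iterating this function along a binary tree gives a small circuit, which a uniform-distribution learner can predict. A hybrid argument then predicts one of the original labels. The code of the TSC is needed only to bound the size of the tree circuit. The reduction itself just evaluates targets.

### 4.2. The Separations: Proof Sketch of Theorem 4

**Step 1: Locked matrices.** The oracle stores random matrices protected by passwords. It performs any polynomial-space computation on the entries unlocked by the passwords in a query. A hard target computes one row. A TSC holds a master password, from which it issues row passwords. Reading the TSC exposes the master password, whereas querying it exposes only unrelated rows. Column passwords control who can produce useful examples.

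**Step 2: Collecting and patching.** The learner runs sampled targets on its examples and collects the passwords they use. The real target may still use entries that remain locked. If their number is bounded independently of the sample size, they can be written into the hypothesis, and the halving algorithm applies.

The most delicate case is an unknown example sampler. The target and the example may then jointly produce a password that neither contains alone. We consider all evaluations of $q+1$ targets on $m$ examples. This array has a description of length $O((q+m)N)$, which limits the number of passwords it can produce. For $q\ge m$, symmetry leaves only $\mathsf{poly}(N)$ of them, in expectation, private to the real target.

## Appendix A. The Chain

### A.1. Preliminaries

Let $U_n$ be the uniform distribution on $\{0,1\}^n$. An AIOWF is a polynomial-time family $\{g_z\}$ such that every randomized polynomial-time algorithm, given $z$, inverts $g_z$ with negligible probability on some infinite set of indices $z$. An auxiliary-input pseudorandom function (AIPRF) $F_z(k,x)$ is defined with the same quantifiers.

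We use three known results. The implications in them relativize.

**Fact 1 (Nanashima 2020, Theorem 5 and the proof of Claim 1; Goldreich et al. 1986; Håstad et al. 1999)** *The following are equivalent: AIOWFs exist; AIPRFs exist; $H_{20}$ holds; no learner succeeds at $\mathsf T2$ with uniform examples, for some polynomial $N$.*

**Fact 2 (Impagliazzo and Luby 1989; Ostrovsky and Wigderson 1993)** *If AIOWFs do not exist, there is a randomized polynomial-time algorithm $I$ such that, for every circuit $E$, every $k$ and uniform $r$, the pair $(I(E,1^k,E(r)),E(r))$ is within statistical distance $1/k$ of $(r,E(r))$.*

**Fact 3 (Blum et al. 1994; Hirahara and Nanashima 2022)** *$H_{33}$ implies infinitely-often one-way functions. Relative to some oracle, AIOWFs exist and $\mathsf{DistNP}\subseteq\mathsf{HeurP}$, so infinitely-often one-way functions do not exist.*

We also use the predictor of Yao (1982). Suppose that a test accepts a random variable $Y\in\{0,1\}^\ell$ with probability at least $\beta$ more than it accepts $U_\ell$. Choose $j\in[\ell]$ uniformly, and run the test on $Y_1\cdots Y_{j-1}c_j\cdots c_\ell$ for uniform bits $c_j,\dots,c_\ell$. Output $c_j$ if it accepts and $1-c_j$ otherwise. The output equals $Y_j$ with probability at least $1/2+\beta/\ell$.

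### A.2. Proof of Theorem 2

**(1 ⇒ 2)** Pad the seeds of the TSC to length $N$. For $X=(x_1,\dots,x_{2N})$, let

$$G_X(s)=(f_s(x_1),\dots,f_s(x_{2N})).$$

Label the root of a binary tree of depth $N$ by $s$. Label the children of a node with label $s'$ by the two halves of $G_X(s')$. Let $g_{X,s}(u)$ be the first bit of the label of leaf $u\in\{0,1\}^N$.

The functions $g_{X,s}$ have circuits of size a fixed polynomial in $N$. Take the learner from (1) for this size, with time $t$ and advantage $\gamma$. Consider the test that, given an oracle $g$, simulates this learner on $g$ and accepts iff its prediction is correct. The test makes at most $t+1$ queries. It accepts each $g_{X,s}$ with probability at least $1/2+\gamma$, and a random function with probability at most $1/2+t2^{-N}$.

Answer the test's queries by expanding the tree on demand from a uniform root label. There are at most $(t+1)N$ expansions. In hybrid $h$, the first $h$ expansions produce uniform child labels, and later ones use $G_X$. The extreme hybrids are $g_{X,U_N}$ and a random function.

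In hybrids $h-1$ and $h$, the node expanded at step $h$ has a uniform label that is used nowhere else. Let $A(y)$ choose $h$ at random and use $y$ for that expansion. Then, for every $X$,

$$\Pr[A(G_X(U_N))=1]-\Pr[A(U_{2N})=1]\ \ge\ \beta:=\frac{\gamma-t2^{-N}}{(t+1)N}.$$

The algorithm $A$ needs only $X$ and evaluation access.

Our learner chooses $j\in[2N]$ uniformly, places the challenge at position $j$ of $X$, and fills the other positions with examples. It knows the first $j-1$ bits of $G_X(s)$ for the hidden seed $s$. Since $X$, $j$ and $s$ are independent, Yao's predictor has advantage $\beta/(2N)$.

**(2 ⇒ 3)** This is immediate.

**(3 ⇒ 1)** Let $g$ be the target, of size at most $N$, and let $k\le n/2$. We use the design of Nisan and Wigderson (1994). Take a binary field $\mathbb F$ with $n\le|\mathbb F|<2n$ and distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. For $w\in\{0,1\}^{2k}$, let $p_w$ be the polynomial with coefficient vector $w$, and put $S_w=\{(\alpha_i,p_w(\alpha_i)):i\in[n]\}$. Distinct sets $S_w$ share fewer than $2k$ points.

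For $z\in\{0,1\}^{\mathbb F\times\mathbb F}$, define a table $Y_z(w)=g(z|_{S_w})$. Any table $Y$ defines targets $f_s(x)=Y(s\circ x_1\cdots x_k)$ for $s\in\{0,1\}^k$. When $Y=Y_z$, these targets have a TSC whose size is bounded by a polynomial in $n$ independent of $k$. Take the learner from (3) for that bound, with time $t$ and advantage $\gamma$. Now set $k=\lceil\log(4t/\gamma)\rceil=O(\log n)$.

Test a table by simulating this learner and checking its prediction. Each $Y_z$ passes with probability at least $1/2+\gamma$. On a uniform table, the learner has no advantage unless it queries the hidden row or an example lies in the challenge's column. Each event has probability at most $t2^{-k}$. Thus a uniform table passes with probability at most $1/2+\gamma/2$.

Apply Yao's predictor at a uniform position $w$, with $z|_{S_w}$ equal to the challenge and the rest of $z$ uniform. Every other entry of $Y_z$ depends on fewer than $2k$ bits of the challenge. All possible values of those entries can be obtained beforehand with at most $16^k$ membership queries. The advantage is at least $\gamma/(2\cdot4^k)$. ∎

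### A.3. Proof of Theorem 3

By Fact 1, AIOWFs imply $H_{23}$. They also imply $H_{32}$. To see this, take an AIPRF, the targets $f_k(z,x)=F_z(k,x)$ for uniform $k$, and the example samplers that output $(z,x)$ for fixed $z$ and uniform $x$. A successful learner would distinguish $F_z(k,\cdot)$ from a random function for all long $z$. Each of the seven listed assumptions follows from $H_{23}$ or $H_{32}$ and implies $H_{20}$. Fact 1 now gives the first statement.

Next, let $i\le1$ and suppose that $H_{i3}$ fails. Then $\mathsf Ti$ is learnable with uniform examples, so AIOWFs do not exist by Fact 1. Given an example sampler $E$, pad its seed to length $N$. Take a uniform-distribution learner for the targets $f\circ E$, with time $t$ and advantage $\gamma$.

Replace each example and the challenge by a preimage under $E$, using Fact 2 with $k\ge2(t+1)/\gamma$, and keep the labels. If $i=1$, replace each answer $f$ of the TSC by $f\circ E$. The simulation is within distance $\gamma/2$ of a correct one, so $H_{i2}$ fails. Hence $H_{i2}\Leftrightarrow H_{i3}$.

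Finally, if $H_{03}$ fails, statement (1) of Theorem 2 holds. Then so does (2), and $H_{10}$ fails. The remaining implications follow from the grid order. All of these arguments allow oracle gates. ∎

## Appendix B. The Separations

### B.1. Preliminaries and Formal Definitions

For every $\lambda\ge1$ and $a,u,v\in\{0,1\}^\lambda$, introduce *names* $\mathsf{mas}(a)$, $\mathsf{row}(a,u)$, $\mathsf{col}(a,v)$ and a *cell* $\mathsf{cell}(a,u,v)$. These are *addresses* of *root* $a$ and *level* $\lambda$.

A random database $\Delta$ assigns a password in $\{0,1\}^\lambda$ to each name and a bit to each cell, uniformly and independently. A *token* is a name together with its correct password. We apply terminology for names to their tokens as well.

The four worlds differ in two respects.

| World | Children of $\mathsf{mas}(a)$ | Lock of $\mathsf{cell}(a,u,v)$ |
|---|---|---|
| 0 | none | $\{\mathsf{row}(a,u)\}$ |
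| 1 | all rows of root $a$ | $\{\mathsf{row}(a,u),\mathsf{col}(a,v)\}$ |
| 2 | all rows and columns of root $a$ | $\{\mathsf{row}(a,u),\mathsf{col}(a,v)\}$ |
| 3 | all rows of root $a$ | $\{\mathsf{row}(a,u)\}$ |

A name without a parent is *top*. A *family* consists of a top name and its children, if any.

For a set $K$ of tokens, $\overline K$ consists of $K$ and all children of its members. The set $K$ *opens* the names in $\overline K$ and the cells whose locks are contained in $\overline K$. We regard $\Delta$ as a set of (address, value) entries, and write $\Delta|K$ for the entries that $K$ opens.

**Definition 6 (The oracles)** *A query is a triple $(K,\Pi,1^t)$, where $K$ is a list of (name, string) pairs and $\Pi$ is a deterministic machine with its input. In world $w$, the oracle $\mathcal O_w$ answers 1 iff every pair in $K$ is a token and $\Pi$ accepts within space $t$ given read access to $\Delta|K$. Other addresses read as $\bot$.*

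For a partial database $\Delta'$, define $\mathcal O_w[\Delta']$ in the same way. A name missing from $\Delta'$ has no token, and a missing entry reads as $\bot$. This oracle is computable in polynomial space with access to $\Delta'$.

A run *presents* a token if the token occurs in the list of one of its queries. Anyone simulating the run can identify these tokens, by submitting each pair alone with a machine that always accepts.

**Lemma 7** *If a run with $\mathcal O_w$ presents exactly the tokens $K$, and $\Delta|K\subseteq\Delta'\subseteq\Delta$, then the run is unchanged under $\mathcal O_w[\Delta']$.*

**Proof** Use induction on the queries. A list containing an incorrect pair is rejected by both oracles. Any other list is contained in $K$, so both oracles validate it and give the machine the same entries. ∎

### B.2. The Lower Bounds

Let $n=2\lambda$, and write inputs as $(v,p)$ with $v,p\in\{0,1\}^\lambda$.

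- In worlds 0 and 3, let $f_{a,u}(v,p)$ be the bit in $\mathsf{cell}(a,u,v)$. Let $D_a$ be uniform.
- In worlds 1 and 2, let $f_{a,u}(v,p)$ be that bit if $p$ is the password of $\mathsf{col}(a,v)$, and 0 otherwise. Let $D_a$ output a uniform $v$ with that password.

The function $f_{a,u}$ is computed with one oracle query, by a fixed circuit template containing the token of $\mathsf{row}(a,u)$. Let $C_a(u)$ be the description of this circuit.

In worlds 1, 2 and 3, the map $C_a$ has a polynomial-size oracle circuit, which holds the master token and reads the row password bit by bit. In world 2, the distribution $D_a$ has such a circuit as well. These are therefore instances of the tasks in the "hard" column of Theorem 4.

In the *game at $a$*, a learner tries to predict $f_{a,u^*}$ under $D_a$, for a uniform $u^*$. It has membership queries and black-box access to $C_a$. We grant the latter even in world 0. A learner is *$S$-bounded* if its running time is at most $S$ and its description, including advice, has at most $2S$ bits.

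**Lemma 8** *In each world, with probability 1, the following holds for all large $\lambda$. Every $2^{\lambda/5}$-bounded learner wins the game at a uniform $a\in\{0,1\}^\lambda$ with probability at most $1/2+2^{-\lambda/5}$.*

**Proof** Put $S=2^{\lambda/5}$ and $\eta=2^{-\lambda/5}$, and fix a learner.

First fix $a$ and all entries of other roots. Define an ideal game with two changes. The target uses an independent random function of $v$ in place of row $u^*$, and the oracle rejects every query of the learner that names $\mathsf{mas}(a)$.

In the ideal game the learner wins with probability at most $1/2+S2^{-\lambda}$, because the challenge label is a fresh bit unless its index $v$ occurred earlier. Its view is also independent of $u^*$ and of the master password. Hence it presents the master token, or lists the name $\mathsf{row}(a,u^*)$, with probability at most $2S2^{-\lambda}$.

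Writing the independent function into row $u^*$ couples the ideal game with the real one. The two agree unless one of these two events occurs. The real winning probability, averaged over the entries of root $a$, is thus at most $1/2+3S2^{-\lambda}$.

To handle advice we use the standard multi-instance argument for salted games (cf. Coretti et al., 2018; Chung et al., 2020). Let $W(\Delta)$ be the winning probability at a uniform root. Play $k=\lceil2^{\lambda/2}\rceil$ games with independent roots and coins on the same database.

Reveal all other levels at the start. During each game, reveal all entries of its root and of every root listed in a query. These entries determine the outcome, and unrevealed roots remain uniform. At most $k(S+1)$ roots of level $\lambda$ are ever revealed, and the single-game bound applies whenever the next root is unrevealed. So for large $\lambda$,

$$\mathbb E[W^k]\le\Big(\tfrac12+\big(3S+k(S+1)\big)2^{-\lambda}\Big)^k\le\Big(\tfrac12+\tfrac\eta2\Big)^k.$$

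Markov's inequality gives $\Pr[W>1/2+\eta]\le e^{-\eta k/2}$. There are at most $2^{2S+1}$ learners, and $\eta k\ge2^{0.3\lambda}$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

### B.3. Short Programs Hold Few Tokens

Fix a time bound $M$. A token of level $\lambda$ is *long* if $2^\lambda\ge8M^8$, and *short* otherwise. All short tokens can be found by exhaustive search in time $\mathsf{poly}(M)$.

A token is *essential* for a run if it is long, the run presents it, and the run does not present a parent of it. In particular, every long top token presented is essential.

A set of tokens is *$B$-small* if it meets fewer than $B$ families and has fewer than $B$ tokens in each.

**Lemma 9 (Cores)** *In each world, with probability 1, the following holds for all large $M$ and all $3\le B\le M$. For every randomized oracle program $P$ of length at most $B$ and time at most $M$, there is a $B$-small set $R$ that contains all essential tokens of a random run of $P$ with probability at least $1-1/M$.*

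We call $R$ a *core* of $P$. The program may depend on $\Delta$.

**Proof** Fix $M$, $B$ and $P$, cutting off every run after $M$ steps. Fix also the coins of $2M^3$ runs. Together these runs list at most $Q=2M^4$ pairs. We bound the probability, over $\Delta$, that the union of their essential tokens is not $B$-small. Condition on all cells and all short passwords.

Suppose that a long password of level $\lambda$ has been accessed only through at most $Q$ failed equality tests. The next test then succeeds with probability at most $1/(2^\lambda-Q)\le2^{1-\lambda}$. Put $\theta_\lambda=Q2^{1-\lambda}$. At long levels, $\theta_\lambda\le1/Q$.

*Number of families.* Simulate the runs in order. Check each pair from an unrevealed family by an equality test, and reveal the whole family when a test succeeds. This information determines every oracle answer. Meeting $B$ long families requires $B$ successes among at most $Q$ tests, which has probability at most $Q^{-B}$.

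*Tokens within one family.* Only the family of a master can have more than one token. Fix such a family at a long level $\lambda$, and condition on all passwords outside it. Simulate the runs, checking the family's pairs by equality tests. Abandon a run as soon as it presents the master token.

A query without this token opens no password of the family other than those it lists. So the simulation accesses the family only through equality tests. It also confirms every essential token of the family, since an essential child comes from a run that is never abandoned. Thus the family has $B$ distinct essential tokens with probability at most $\theta_\lambda^B$.

There are $2^\lambda$ masters at level $\lambda$. The total probability is therefore at most

$$Q^{-B}+\sum_{\lambda\text{ long}}2^\lambda\theta_\lambda^B=Q^{-B}+2Q\sum_{\lambda\text{ long}}\theta_\lambda^{B-1}\le5Q^{2-B}.$$

Now suppose that $P$ has no core for a particular $\Delta$, and perform independent runs. While the union of their essential tokens is $B$-small, each run enlarges it with probability greater than $1/M$. After $B^2$ enlargements it is no longer $B$-small. The expected waiting time is at most $B^2M\le M^3$, so $2M^3$ runs suffice with probability at least $1/2$.

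Averaging over the coins, $P$ has no core with probability at most $10Q^{2-B}$. For a given $M$, the union bound over $B$ and $P$ is

$$\sum_{B=3}^M2^{B+1}\cdot10\,(2M^4)^{2-B}\le80M^{-3}.$$

This is summable in $M$, so the Borel–Cantelli lemma applies. ∎

**Lemma 10** *Let $Y_0,\dots,Y_q$ be independent, identically distributed random sets, and let $R$ be a fixed finite set. Then*

$$\Pr[Y_0\not\subseteq Y_1\cup\dots\cup Y_q]\le\Pr[Y_0\not\subseteq R]+\frac{|R|}{q+1}.$$

**Proof** An element of $R$ that lies in $Y_0$ with probability $p$ lies in $Y_0$ alone with probability $p(1-p)^q\le1/(q+1)$. ∎

### B.4. The Learner

Fix a database satisfying Lemma 9. One algorithm handles all four easy tasks. Let $C$ be the TSC, and let $E$ be the example sampler when there is one.

Let $B=cN$ for a large constant $c$. Each program below has length at most $B$ if it has at most two circuits or examples built in, and at most $\ell B$ if it has $\ell$ of them. Set

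$$\delta=\epsilon/6,\qquad d=\lceil2B^4/\delta\rceil.$$

A *hypothesis* is a pair $(h,\tau)$, where $h$ is an oracle circuit of size at most $N$ and $\tau$ is a partial database with at most $d$ entries, of levels at most $N$. Given a token set $K$, we evaluate it by running $h$ with $\mathcal O_w[\tau\cup\Delta|K]$, resolving conflicts in favor of $\Delta|K$. There are at most $2^b$ hypotheses, where $b=O(dN)$. Set

$$m=\lceil b/\delta\rceil,\qquad q=\lceil mB^2/\delta\rceil.$$

Finally, choose $M=\mathsf{poly}(N/\epsilon)$ large enough for Lemma 9. We require it to exceed $m/\delta$, $2(q+1)B$, $4(q+1)m$, and the running times of the programs to which we apply that lemma. None of these quantities depends on $M$.

**Algorithm $L$**

1. Choose $j^*\in[m]$ uniformly. Let $x_{j^*}$ be the challenge, and fill the other positions of $x_1,\dots,x_m$ with examples.
2. Let $K$ be the set of all short tokens.
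3. Draw $f_1,\dots,f_q$ from $C$. Run every $f_i$ on every $x_j$, and add all presented tokens to $K$.
4. If the description of $C$ is given, add the tokens that $C$ presents while producing $f_1,\dots,f_q$. If the description of $E$ is given, add the tokens presented in $q$ independent runs of $E$.
5. Output the majority vote on $x_{j^*}$ of the hypotheses that agree with the labels of $x_1,\dots,x_{j^*-1}$.

Step 5 is a polynomial-space computation on $\Delta|K$, so it takes one oracle query. Hence $L$ runs in time $\mathsf{poly}(N/\epsilon)$.

Let $f_0$ be the real target, and let $K_j$ be the set of tokens presented by $f_0(x_j)$. Define the *deficit*

$$\tau_0=\Big(\bigcup_{j\in[m]}\Delta|K_j\Big)\setminus\big(\Delta|K\big).$$

**Claim 1** *In world $w$, on every instance of the task listed as easy for $\mathcal O_w$, we have $|\tau_0|\le d$ with probability at least $1-5\delta$.*

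**Proof** For a fixed $x$, let $P_x$ be the program that runs $C$ on a random seed and evaluates the resulting circuit on $x$. The long top tokens presented during the evaluation are essential for this run.

Apply Lemma 10 to these sets of tokens and a core of $P_x$, for each $x=x_j$. This is valid because the seeds of $f_0,\dots,f_q$ are independent of each other and of the examples. Except with probability $m(1/M+B^2/q)\le2\delta$,

$$\text{every top token in }K_1\cup\dots\cup K_m\text{ belongs to }K.\tag{1}$$

**World 0, task $\mathsf T1\mathsf E0$.** Every token is top, so (1) gives $\tau_0=\emptyset$.

**World 3, task $\mathsf T2\mathsf E0$.** The learner sees entire runs of $P_{x_j}$. We may therefore apply Lemma 10 to the full sets of essential tokens. Except with probability $2\delta$, the set $K$ contains all essential tokens of the runs of $P_{x_1},\dots,P_{x_m}$ on the real seed. Every presented token is short, essential, or a child of an essential token. Hence $K_j\subseteq\overline K$ for all $j$, and $\tau_0=\emptyset$.

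**World 2, task $\mathsf T1\mathsf E2$.** Apply Lemma 10 to the long top tokens presented by $E$, with a core of $E$. Except with probability $2\delta$, the set $K$ contains every top token presented while generating $x_1,\dots,x_m$.

Given $f_0$, let $R$ be a core of the program that draws $x$ from $E$ and evaluates $f_0(x)$. Except with probability $m/M\le\delta$, it contains the essential tokens of the $m$ runs that generate and label $x_1,\dots,x_m$. Assume these two events and (1).

Consider an entry of $\tau_0$, with root $a$. The token of $\mathsf{mas}(a)$ opens every address of this root, so it is not in $K$. It is therefore long, and none of the $m$ runs presents it. Consequently, all tokens of root $a$ presented in those runs are essential and lie in $R$. The entry is either the password of one of them or a cell locked by two of them. Thus

$$|\tau_0|\le|R|+|R|^2\le2B^4\le d.$$

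**World 1, task $\mathsf T1\mathsf E1$.** Let $R$ be a core of the program that draws a target from $C$, draws an example from $E$, and evaluates the target on the example. Let $\mathcal F$ be the set of families meeting $R$. Both are fixed by the instance, and $|\mathcal F|<B$.

Except with probability $m/M\le\delta$, the set $R$ contains the essential tokens of the $m$ runs corresponding to $(f_0,x_j)$. Columns are top in this world, so in that case

$$\text{all long tokens in }\textstyle\bigcup_jK_j\text{ lie in families of }\mathcal F,\text{ and the long columns among them lie in }R.\tag{2}$$

Next consider the program that has $f_0,\dots,f_q,x_1,\dots,x_m$ built in and evaluates a random $f_i(x_j)$. Its length is at most $B'=2(q+1)B$. It can choose each pair $(i,j)$ with probability at least $1/(4(q+1)m)>1/M$. A core of this program must then contain the essential tokens of *every* evaluation $f_i(x_j)$. So these evaluations together have fewer than $B'$ essential tokens in each family.

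For $0\le i\le q$, let $Z_i$ be the set of tokens that

- lie in a family of $\mathcal F$,
- are essential for some evaluation $f_i(x_j)$, and
- are presented in no evaluation $f_{i'}(x_{j'})$ with $i'\ne i$.

These sets are disjoint, so $\sum_i|Z_i|\le BB'$. By symmetry among the targets,

$$\mathbb E|Z_0|\le \frac{BB'}{q+1}=2B^2.$$

Hence $|Z_0|\le2B^2/\delta$ except with probability $\delta$. Assume this, (1) and (2).

Take a token in $K_j\setminus\overline K$. By (1) it is not top, so it is a long row. Its master is not in $K$, and by (1) it is not in $K_j$ either. The row is therefore essential for $f_0(x_j)$. No evaluation in Step 3 presents it, so by (2) it belongs to $Z_0$. All masters in $K_j$ lie in $K$, and we conclude that $\overline{K_j}\subseteq\overline K\cup Z_0$.

Every password in $\tau_0$ thus belongs to a token of $Z_0$. For a cell in $\tau_0$, its column lies in $K$ by (1), so its row lies in $Z_0$. Its column is then long, and lies in $R$ by (2). Each column is a family by itself, so $R$ contains at most $B-1$ columns. Therefore

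$$|\tau_0|\le B\,|Z_0|\le2B^3/\delta\le d.\qquad∎$$

### B.5. Proof of Theorem 4 and Corollary 5

In each world, fix a database satisfying Lemmas 8 and 9.

By Lemma 8 and averaging, every learner with time and advice $2^{n/10}$ has success probability at most $1/2+2^{-n/10}$ at some root $a$. In world 0, a further averaging fixes the target $f_{a,u}$. This proves the "hard" column.

For the "easy" column, suppose that $|\tau_0|\le d$. The entries of $\tau_0$ have levels at most $N$, because $f_0$ has size at most $N$. So $(f_0,\tau_0)$ is a hypothesis, and by Lemma 7 it labels all of $x_1,\dots,x_m$ correctly.

We now use the halving argument (Littlestone, 1988). Take the vote of Step 5 at positions $1,\dots,m$ in turn. Each wrong vote removes at least half of the consistent hypotheses, and $(f_0,\tau_0)$ is never removed. Hence at most $b$ positions give a wrong vote.

The position $j^*$ is uniform and independent of $(f_0,x_1,\dots,x_m,K)$. By Claim 1, the error of $L$ is at most $5\delta+b/m\le\epsilon$.

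Relative to $\mathcal O_3$, the assumption $H_{20}$ therefore fails, so AIOWFs do not exist by Fact 1. This proves Theorem 4.

Finally, Theorem 4 and Fact 3 give, for each of the first five links of Theorem 3, an oracle at which its converse fails. An implication covered by Corollary 5 that does not follow from Theorem 3 would reverse one of these links. This proves Corollary 5. ∎
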